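# From Curvature to Price Equilibrium: The Geometric Limits of Existence in Spatial Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical firms facing logit demand from consumers spread uniformly over a compact Riemannian manifold with empty or convex boundary. The mismatch cost is a power $\alpha\ge1$ of distance. We ask when a pure-strategy price equilibrium exists for every number of firms, all locations and every intensity of choice $\beta$. In dimension at least two, this guarantee requires $\alpha=2$ and nonnegative sectional curvature. For $\alpha=2$ on a sufficiently small geodesic ball of radius $R$, positive curvature at the center is sufficient. If instead the least sectional curvature at the center is $-k<0$, the guarantee holds for $\beta\le 1/(40kR^4)$ and fails for $\beta\ge C/(kR^4)$, where $C$ is an absolute constant. For $\alpha=2$ we also characterize the spaces all of whose Cartesian powers have the guarantee. The general counterexamples use co-located firms whose number may grow with $\beta$. On suitable convex hyperbolic domains, two firms suffice.

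## 1. Introduction

A theory of product location needs to say what prices follow once products are chosen. On the segment of Hotelling (1929) there may be no answer in pure strategies. D'Aspremont, Gabszewicz and Thisse (1979) show that undercutting destroys the price equilibrium under linear costs, and that quadratic costs restore it. Economides (1986) and Anderson (1988) study other costs on the segment, and Economides (1989) treats the circle. Caplin and Nalebuff (1991) obtain the general positive result for preferences that are linear in a suitably distributed consumer type. It covers quadratic costs on convex Euclidean domains.

Labarthe and Kerzreho (2026) carry the logit model of de Palma et al. (1985) to Riemannian product spaces. They argue that negative curvature and high dimension stabilize minimum differentiation. Citing Caplin and Nalebuff, their Section 3 asserts that profits are log-concave in prices, and that a price equilibrium exists, for every finite intensity of choice. Their statements about the two-stage game rely on this assertion. On a curved space, however, preferences need not be linear in the consumer's type.

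This paper determines how far the assertion holds. *Curvature governs the existence of price equilibrium, and the sign that they associate with stable locations is the one that destroys it.* Call a product space regular if a pure price equilibrium exists for all numbers of firms, all locations and all $\beta$. We obtain four results.

First, with quadratic costs, on a small ball of radius $R$ whose center has least curvature $-k<0$, existence is guaranteed up to an intensity of order $1/(kR^4)$ and no further. The two bounds differ by an absolute factor (Theorem 1). Second, in dimension at least two, regularity requires quadratic costs and nonnegative sectional curvature (Theorem 2). Third, with quadratic costs, small balls around a point of positive curvature are regular (Theorem 3). Fourth, with quadratic costs, three concavity conditions in exponential coordinates are necessary and sufficient for all Cartesian powers of a space to be regular (Theorem 4). This last result is a converse to the Caplin–Nalebuff method: existence on all powers forces demand to be log-concave. The counterexamples in these theorems allow co-located firms, whose number may depend on $\beta$.

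The relevant geometry comes from optimal transport. Loeper (2009) showed that negative curvature violates the condition of Ma, Trudinger and Wang (2005), and our disconnected market areas are an instance of his obstruction. One of the conditions in Theorem 4 is the global form of the nonnegative cross-curvature of Kim and McCann (2012); see also Léger, Todeschi and Vialard (2024). The use of products to detect its failure is also due to Kim and McCann. The closest economic application is Figalli, Kim and McCann (2011), where cross-curvature determines the convexity of a monopolist's screening problem. We know of no earlier work connecting these conditions to the existence of oligopoly equilibrium.

## 2. Product Space, Demand and Prices

### 2.1. General setup

We keep the model of Labarthe and Kerzreho, without normalizing the diameter.

**Assumption 1 (Product space).** $\mathcal M$ is a compact connected Riemannian $d$-manifold with empty or smooth weakly convex boundary, or a finite Riemannian product of such manifolds. Consumers are distributed according to the normalized volume $\mu$.

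**Assumption 2 (Firms and demand).** There are $N\ge2$ firms with a common marginal cost, located at points $y_1,\dots,y_N$ that may coincide. Firm $i$ chooses a markup $m_i\ge0$ and earns $\Pi_i=m_i\Lambda_i$, where
$$
\Lambda_i=\int f_i\,d\mu,\qquad f_i(x)=\frac{e^{-\beta(d_{\mathcal M}(x,y_i)^\alpha+m_i)}}{\sum_j e^{-\beta(d_{\mathcal M}(x,y_j)^\alpha+m_j)}},\qquad \alpha\ge1,\quad 0<\beta<\infty .
$$

**Definition 1 (Regularity).** A *price equilibrium* is a pure-strategy Nash equilibrium in markups at given locations. For a given $\alpha$, the space is *regular at $\beta$* if a price equilibrium exists for all $N$ and all locations. It is *regular* if this holds at every $\beta$.

We use the following standard facts. For interior $y$, the injectivity domain $I_y\subset T_y\mathcal M$ is the interior of its closure. The map $\exp_y$ sends it diffeomorphically onto a set of full measure, with Jacobian $J_y>0$. We identify $x=\exp_yu$ with $u\in I_y$. Then $d_{\mathcal M}(x,y)=|u|$ and $\nabla_y d_{\mathcal M}(x,y)^2=-2u$.

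For a fixed base point $y$, the premium that consumer $x$ would pay for $y$ over $z$ is
$$
v_z(x)=d_{\mathcal M}(x,z)^\alpha-d_{\mathcal M}(x,y)^\alpha .
$$

### 2.2. Quasi-concavity ensures existence

Marginal profit equals $\int f_i\,[1-\beta m_i(1-f_i)]\,d\mu$. Hence
$$
f_i\le\tfrac12\text{ everywhere and } m_i>2/\beta\quad\Longrightarrow\quad \partial\Pi_i/\partial m_i<0. \tag{2.1}
$$

**Lemma 1.** *Let $D=(\operatorname{diam}\mathcal M)^\alpha$ and $\bar m=7D+4/\beta$. If each profit is quasi-concave in the firm's own markup on $[0,\bar m]$, for all rival markups, then a price equilibrium exists.*

*Proof.* The game restricted to $[0,\bar m]^N$ has a pure equilibrium (Glicksberg, 1952). Let $m$ be its largest markup, and suppose that $m>2/\beta$. By (2.1), all markups exceed $m-D$.

Some firm has demand at most $1/N$. By charging $m-2D-\beta^{-1}\log3$, if this is positive, it would obtain demand at least $3/(N+2)\ge3/(2N)$. Thus $m\le6D+4/\beta=\bar m-D$ in all cases. By (2.1), each firm's profit decreases beyond $\bar m$, so the restriction is immaterial. ∎

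## 3. The geometric mechanism behind non-existence

We use clusters of firms to enclose a group of consumers, and let two nearby firms compete for that group. Competition keeps markups within a cluster close to zero. Under logit demand, the size of the cluster then acts like a price advantage.

**Definition 2 (Fringe and niche).** A *fringe* at an interior point $y$ is a finite, possibly empty, list of sites $z_j$ with *advantages* $q_j\ge0$. Put $W=\min_j(v_{z_j}-q_j)$, with $W=+\infty$ for the empty list. The *niche* is $\{W>0\}$. For $e\in T_y\mathcal M$, let $T_e(u)=|u|^{\alpha-2}\langle u,e\rangle$. The fringe is *polarizing* if, for some $e$, some $\delta\in(0,1)$ and both signs,
$$
\mu\{W>0,\ \delta<\pm T_e<1\}>\tfrac12\left(1-\tfrac{\delta}{50}\right)\mu\{W\ge0\}. \tag{3.1}
$$

**Remark 1 (Confinement).** Suppose that every point at distance $r$ from $y$ is strictly closer to some site than to $y$. The triangle inequality along shortest paths from $y$ gives the same property at all greater distances. Hence $W<0$ at all distances $\ge r$.

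**Proposition 1.** *Fix a fringe at $y$, a point $y'$, and numbers $\varepsilon>0$, $B\ge1$ and $\delta\in(0,1)$. Suppose that $T=v_{y'}/\varepsilon$ satisfies $|T|\le B$ on $\mathcal M$, and that $\gamma=\beta\varepsilon\ge(2/\delta)\log(50/\delta)$. Define*
$$
G=\sum_je^{-\beta(v_{z_j}-q_j)},\qquad d\mu^{\pm}=\frac{d\mu}{1+Ge^{\mp11B\gamma}} .
$$
*Assume that, for both signs,*
$$
\mu^-\{\delta\le\pm T\le1\}\ge\tfrac12\left(1-\tfrac{\delta}{50}\right)\mu^+(\mathcal M). \tag{3.2}
$$
*Then there is no price equilibrium with one firm at $y$, one at $y'$, and $\lceil2e^{\beta q_j}\rceil$ firms at each $z_j$.*

*Proof.* Suppose there is one. Let $\varepsilon P_1$ and $\varepsilon P_2$ be the markups at $y$ and $y'$. After division by $e^{-\beta d_{\mathcal M}(x,y)^\alpha}$, the logit weights of these two firms are
$$
E_1=e^{-\gamma P_1},\qquad E_2=e^{-\gamma(P_2+T)}.
$$
The most expensive firm in a cluster has share at most $1/2$ everywhere. By (2.1), all fringe markups are therefore at most $2/\beta$. The total weight $E_0$ of the fringe thus satisfies $2e^{-2}G\le E_0\le3G$.

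*Step 1: the two markups are bounded.* If $|P_1-P_2|\ge B$, the more expensive firm has share at most $1/2$ everywhere. Then (2.1) gives $\max P_i\le2/\gamma<B$, a contradiction. So $|P_1-P_2|<B$.

Let $P=\max P_i$. If $P>2B+1$, either firm can move to $P-2B-1$. This raises its weight, to at least $e^\gamma\ge3$ times the other's at every point. Its demand is then at least $\frac34(\Lambda_1+\Lambda_2)$. For the firm with the smaller demand, optimality gives $\frac34(P-2B-1)\le P/2$. Hence $P\le9B$.

*Step 2: joint demand is almost fixed.* At any $P_1,P_2\in[0,10B]$ we have $e^{-10B\gamma}\le E_1+E_2\le2e^{B\gamma}$. Therefore
$$
Ge^{-11B\gamma}\le \frac{E_0}{E_1+E_2}\le Ge^{11B\gamma},
$$
and $f_1+f_2$ lies between the densities of $\mu^-$ and $\mu^+$. In particular, $\Lambda_1\Lambda_2\le Z^2/4$, where $Z=\mu^+(\mathcal M)$.

*Step 3: two deviations.* Let $\theta=(1-\delta/50)^2$ and $\{i,j\}=\{1,2\}$. By moving to $P_j+\delta/2$, firm $i$ has at least $e^{\gamma\delta/2}\ge50/\delta$ times its rival's weight on one of the two sets in (3.2). By moving to $P_j-2$, if this is nonnegative, it has that advantage on both sets. Thus
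$$
P_i\Lambda_i\ge(P_j+\delta/2)\,\theta Z/2,\qquad P_i\Lambda_i\ge(P_j-2)\,\theta Z .
$$
If $P_1,P_2\ge5$, multiplying the second inequalities gives $\theta\le5/6$, which is false. So some $P_i<5$. Multiplying the first inequalities then gives
$$
1\ge\theta^2\left(1+\tfrac{\delta}{10}\right)\ge\left(1-\tfrac{2\delta}{25}\right)\left(1+\tfrac{\delta}{10}\right)>1. \qquad ∎
$$

Economically, the niche consists of two camps with almost nobody between them. At low markups a firm prefers to exploit its own camp. At high markups it prefers to undercut and take both.

**Corollary 1.** *A space with a polarizing fringe fails to be regular at every sufficiently large $\beta$. If the fringe is empty, two firms suffice.*

*Proof.* Take $\varepsilon=\beta^{-1/2}$ and $y'=\exp_y(-\varepsilon e/\alpha)$, and let $\beta\to\infty$. The function $T$ is uniformly bounded because the cost is Lipschitz, and $T\to T_e$ almost everywhere. Since $\gamma=\sqrt\beta$, the density of $\mu^-$ tends to $1$ on $\{W>0\}$ and that of $\mu^+$ tends to $0$ on $\{W<0\}$. By Fatou's lemma, (3.1) implies (3.2) for large $\beta$. ∎

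## 4. The consequences of geometry for price competition

Let $B_R$ be the closed geodesic ball of radius $R$ around an interior point $o$ of a Riemannian manifold. For small $R$ it is strongly convex, so its intrinsic distance is the ambient one. For $\alpha=2$, the standard expansion of squared distance reads
$$
v_{\exp_yw}(u)=|w|^2-2\langle u,w\rangle-\tfrac13\operatorname{Rm}_y(u,w,w,u)+O(R^5), \tag{4.1}
$$
uniformly for $y\in B_R$ and $|u|,|w|\le2R$. Here $\operatorname{Rm}(u,w,w,u)=K(u,w)|u\wedge w|^2$, with $K$ the sectional curvature. The $u$-Hessian of the remainder is $O(R^3)$.

### 4.1. Negative curvature caps the intensity of choice

**Theorem 1 (The noise threshold).** *There is an absolute constant $C$ with the following property. Let $\alpha=2$ and $d\ge2$, and let the least sectional curvature at $o$ be $-k<0$. For all sufficiently small $R$, depending on the manifold and on $o$:*

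1. *$B_R$ is regular at every $\beta\le 1/(40kR^4)$;*
2. *$B_R$ is not regular at any $\beta\ge C/(kR^4)$.*

Part 1 is proved in Appendix A.1.

*Proof of part 2.* Take $y=o$ and an orthonormal basis with $K(e_1,e_2)=-k$. Put $H=kR^4/3$. In normal coordinates, the fringe consists of:

- the sites $\pm Re_2$, with advantage $R^2+H/16$;
- the sites $\pm Re_1$ and $\pm R^{3/2}e_i$ for $i\ge3$, with advantage $0$.

Rescale by $u_1=Rt$, $u_2=Hs/(2R)$ and $u_i=R^{3/2}\zeta_i$. Fix $(t,s,\zeta)$ with $|t|<1$ and let $R\to0$. By (4.1), the first two sites give
$$
(v_z-q)/H\longrightarrow t^2-\tfrac1{16}\mp s .
$$
The other sites give $v_z=R^2(1\mp2t)+O(R^4)$ and $v_z=R^3(1\mp2\zeta_i)+O(R^4)$. Hence
$$
W/H\longrightarrow \phi(t,s):=t^2-\tfrac1{16}-|s|\qquad\text{when } |t|,|\zeta_i|<\tfrac12,
$$
and $W/H\to-\infty$ when one of $|t|,|\zeta_i|$ exceeds $1/2$. The same expansion gives $W/H\le C_1-\|(t,s,\zeta)\|_\infty$ throughout $B_R$, with $C_1$ independent of small $R$. The limiting niche has two congruent components, on which $1/4<|t|<1/2$.

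Let $\tau\in(0,1)$ be chosen below, and suppose that $\beta H\ge\tau^{-2}$. Take $\varepsilon=\tau H/22$ and $y'=\exp_o(-\varepsilon e_1/(2R))$. Taylor expansion in $y'$ gives $T=t+O(\varepsilon/R^2)=t+O(R^2)$ uniformly. We use $B=2$ and $\delta=1/5$, so that $11B\gamma=\tau\beta H$ and $\gamma\ge1/(22\tau)$.

Since $G\ge e^{-\beta W}$, the density of $\mu^+$ is at most
$$
\min\{1,e^{(W/H+\tau)/\tau^2}\}.
$$
Consider the set where $(v_z-q)/H$ exceeds $2\tau$ for the first two sites and exceeds $2\tau+\log d$ for the others. There $G\le4e^{-2\tau\beta H}$, so the density of $\mu^-$ is at least $(1+4e^{-1/\tau})^{-1}$. Neither bound depends on $\beta$.

In the rescaled coordinates, the density of $\mu$ is asymptotically constant; divide by this constant. As $R\to0$, dominated convergence shows that the upper bound for $\mu^+(B_R)$ tends to
$$
U(\tau)=\int_{-1/2}^{1/2}\int_{\mathbb R}\min\{1,e^{(\phi+\tau)/\tau^2}\}\,ds\,dt .
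$$
By Fatou's lemma, for either sign the lower bound for the left side of (3.2) has limit inferior at least
$$
L(\tau)=\frac{\operatorname{area}\{0<t<\tfrac12,\ \phi>2\tau\}}{1+4e^{-1/\tau}} .
$$
These functions do not depend on the manifold or its dimension, and $L/U\to1/2$ as $\tau\to0$. Fix $\tau$ with $L/U>\frac12(1-\frac1{250})$ and $1/(22\tau)\ge10\log250$. For small $R$, Proposition 1 then applies to every $\beta\ge\tau^{-2}/H$. This proves the claim with $C=3/\tau^2$. ∎

The scale $1/\beta$ of taste noise needed to guarantee an equilibrium is therefore of order $kR^4$. It is set by the most negatively curved plane alone.

**Remark 2 (Number of firms).** The size of the first two clusters grows exponentially with $\beta$. If marginal costs may differ, each cluster can be replaced by two firms whose cost is lower by $q_j$. The bounds on $E_0$ still hold, so $4d+2$ firms then suffice.

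### 4.2. Regularity requires quadratic costs and nonnegative curvature

**Theorem 2 (Obstructions).** *Let $d\ge2$. If $\alpha\ne2$, or if some sectional curvature of $\mathcal M$ is negative, then $\mathcal M$ fails to be regular at every sufficiently large $\beta$.*

*Proof.* By Corollary 1, it is enough to find a polarizing fringe.

*Case 1: $\alpha=2$.* Choose an interior point $o$ with a negative sectional curvature, and take the fringe of Theorem 1 with $R$ small. If $|u|=R$ and $v_z(u)\ge0$ at all sites, then $|u_1|,|u_2|\le R/2+o(R)$ and $u_i=o(R)$ for $i\ge3$. This is impossible, so Remark 1 confines $\{W\ge0\}$ to $B_R$. The bounds $U$ and $L$ also control the two measures in (3.1), which therefore holds with $e=e_1/R$ and $\delta=1/5$.

*Case 2: $\alpha\ne2$.* We first work in $\mathbb R^d$ with Lebesgue measure, $y=0$ and $e=e_1/2$. The sites $\pm2e_1$ and $\pm2\eta e_i$ for $i\ge2$, with advantage $0$, give the niche $(-1,1)\times(-\eta,\eta)^{d-1}$.

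Suppose that $1<\alpha<2$. As $\eta\to0$, the fraction of the niche with $|T_e|\le\delta$ tends to $(2\delta)^{1/(\alpha-1)}$. This is less than $\delta/50$ for small $\delta$. For $\alpha=1$ and $\delta<1/2$, the limit is $0$.

If $\alpha>2$, add the site $e_2$ with an advantage $q\in(1,2^{\alpha/2}-1)$. On the axis,
$$
v_{e_2}(te_1)=(1+t^2)^{\alpha/2}-|t|^\alpha
$$
increases strictly with $|t|\in[0,1]$, from $1$ to $2^{\alpha/2}-1$. The limiting niche is thus $\{t_0<|t|<1\}$ for some $t_0\in(0,1)$, and we take $\delta<t_0^{\alpha-1}/2$. In all cases, symmetry gives (3.1) for small $\eta$.

Now fix an interior $y\in\mathcal M$. Send each site $z$ to $\exp_y(rz)$, multiply the advantages by $r^\alpha$, and multiply $e$ by $r^{1-\alpha}$. As $r\to0$, rescaled distances and volume densities converge locally uniformly to the Euclidean ones. Remark 1 confines $\{W\ge0\}$ to the ball of radius $2r$. The strict inequality (3.1) therefore persists for small $r$. ∎

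### 4.3. Positive curvature restores existence in small markets

**Theorem 3.** *Let $\alpha=2$ and $d\ge2$. If all sectional curvatures at $o$ are positive, then $B_R$ is regular for all sufficiently small $R$.*

The proof is in Appendix A.2. The admissible radius does not depend on $\beta$ or $N$. Together with Theorem 1, this settles the regularity of small balls whenever the least sectional curvature at the center is nonzero.

### 4.4. Replicating attributes yields an exact criterion

Write $\mathcal M^n$ for the Riemannian product of $n$ copies of $\mathcal M$. It describes goods with $n$ components, each chosen from the same technological frontier.

**Theorem 4 (A converse to Caplin–Nalebuff).** *For $\alpha=2$, the following are equivalent.*

- *(a) Every power $\mathcal M^n$ is regular.*
- *(b) On every power, each firm's demand is log-concave in its own price, for all $N$, locations, rival prices and $\beta$.*
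- *(c) For every interior $y\in\mathcal M$, the set $I_y$ is convex, $\log J_y$ is concave on $I_y$, and $v_z$ is concave on $I_y$ for every $z\in\mathcal M$.*

*Proof.* Condition (c) passes to products, since domains and Jacobians multiply and premia add. Under (c), the demand of a firm at an interior point $y$ is proportional to
$$
\int_{I_y}\frac{J_y(u)\,du}{1+\sum_{j\ne i}e^{\beta(m_i-m_j-v_{y_j}(u))}} .
$$
The integrand is log-concave in $(u,m_i)$, and marginals of log-concave functions are log-concave (Prékopa, 1973). Boundary locations follow by continuity. This gives (b), by the argument of Caplin and Nalebuff applied in coordinates adapted to each firm.

Lemma 1 gives (b)⇒(a). The implication (a)⇒(c) is proved in Appendix A.3. ∎

## 5. Price equilibrium on canonical spaces

### 5.1. Constant curvature

**Corollary 2.** *Let $d\ge2$. Let $\mathcal M$ be a closed manifold of constant curvature $K$, or a smooth convex body in the simply connected space of curvature $K$. Then $\mathcal M$ is regular if and only if $\alpha=2$ and $K\ge0$.*

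*Proof.* Necessity is Theorem 2. For sufficiency we check (c). In Euclidean space, $J_y=1$ and $v_z$ is affine. On the unit sphere, $J_y=(\sin|u|/|u|)^{d-1}$ is log-concave on $\{|u|<\pi\}$. Each $v_z$ is concave there by Kim and McCann (2012, Theorem 1.2, Corollary 2.11 and Remark 3.4).

A convex body is an intersection of half-spaces or hemispheres. Each has the form $\{v_{y^*}\ge0\}$, where $y^*$ is the mirror image of $y$, so $I_y$ is convex.

For a quotient by a group $\Gamma$, lift $y,z$ to $\tilde y,\tilde z$. Then $I_y$ is cut out of $I_{\tilde y}$ by the inequalities $v_{g\tilde y}>0$ for $g\ne1$, and on it $v_z=\min_{g\in\Gamma}v_{g\tilde z}$. So (c) holds again. ∎

The segment and the circle also satisfy (c). Hence the hypercubes and flat cylinders of Labarthe and Kerzreho, in dimension at least two, are regular exactly when $\alpha=2$. Their non-flat torus is regular for no $\alpha$, since the Gauss–Bonnet theorem forces negative curvature somewhere.

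### 5.2. A hyperbolic duopoly

When curvature or dimension is large enough, no fringe is needed.

**Proposition 2.** *Let $\alpha=2$, $d\ge2$ and $\kappa,L>0$ satisfy*
$$
\left(\frac{\cosh(3\kappa L/4)}{\cosh(\kappa L/2)}\right)^{d-1}\ge400 .
$$
*Hyperbolic $d$-space of curvature $-\kappa^2$ contains a smooth convex body of diameter at most $3L$ on which, for every sufficiently large $\beta$, two suitably located firms have no price equilibrium.*

*Proof.* In the Klein model, the cylinder $\{|X_1|\le\tanh\kappa L,\ |X'|\le\eta\}$ is convex. The volume density is proportional to $(1-|X|^2)^{-(d+1)/2}$. As $\eta\to0$, the law of the first normal coordinate $t$ at the origin therefore tends to the density proportional to $\cosh^{d-1}(\kappa t)$ on $[-L,L]$.

Comparison with $\{|t|\ge3L/4\}$ shows that $\{|t|\le L/2\}$ has limiting mass at most $1/200$. For small $\eta$, the empty fringe thus satisfies (3.1) with $e=2e_1/(3L)$ and $\delta=1/3$. The inequality survives a slight smoothing of the edges, and Corollary 1 applies. ∎

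At any fixed diameter, raising either $\kappa$ or $d$ eventually meets the hypothesis. These are the two stabilizers of minimum differentiation proposed by Labarthe and Kerzreho.

## 6. Concluding Remarks

**The scope of logit smoothing.** A finite intensity of choice does not by itself secure a price equilibrium. In our examples some price subgame has no pure equilibrium, so the two-stage game with those $N$ and $\beta$ has no subgame-perfect equilibrium in pure strategies. The examples do not exclude mixed price equilibria, nor a concentrated equilibrium of the simultaneous game.

**Open questions.** Theorem 4 characterizes the regularity of all powers of a space. We do not have an exact criterion for a single space of variable curvature. We also leave open the uniqueness of equilibrium on regular spaces, and the least number of identical firms needed in Theorem 1.

## Appendix A. Formal Proofs

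In A.1 and A.2, $\mathcal M=B_R$ with $R$ small, and the focal firm is at any $y\in B_R$. By (4.1), the function $d_{\mathcal M}(\exp_yu,o)^2=|u|^2+v_o(u)$, computed in the ambient manifold, is convex on $\{|u|\le2R\}$. Hence $I=\exp_y^{-1}(B_R)$ is compact and convex, with diameter at most $4R$.

Let $\sigma(s)=1/(1+e^{-s})$. Up to a constant factor, the firm's demand at markup $m$ is
$$
\Lambda(m)=\int_I\sigma(\beta(V-m))\,J_y\,du,\qquad V=-\frac1\beta\log\sum_{j\ne i}e^{-\beta(v_{y_j}+m_j)} .
$$
With probability weights $\omega_j$ proportional to the terms of this sum,
$$
\nabla V=\sum_j\omega_j\nabla v_{y_j},\qquad \nabla^2V=\sum_j\omega_j\nabla^2v_{y_j}-\beta\operatorname{Cov}_\omega(\nabla v_{y_j}). \tag{A.1}
$$

### A.1. Existence below the noise threshold

We use the localization lemma of Lovász and Simonovits (1993). Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. Then there are points $a_0,a_1$ and an affine $\lambda:[0,1]\to[0,\infty)$ such that
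$$
\int_0^1\lambda(t)^{n-1}g_i((1-t)a_0+ta_1)\,dt>0\qquad(i=1,2).
$$

**Lemma 2.** *Suppose that $\nabla^2\log J_y\preceq a\,\mathrm{Id}$ and $\nabla^2v_z\preceq b\,\mathrm{Id}$ on $I$ for all $z\in B_R$, where $a,b\ge0$. If $8R^2(a+\beta b)\le\log2$, then $m\Lambda(m)$ is quasi-concave on $[0,\infty)$.*

*Proof.* Put $Q(u)=b|u|^2/2$. By (A.1), $V_0=V-Q$ is concave. Adding one variable, we can write
$$
\Lambda(m)=\int_{A_m}\rho,\qquad A_m=\{(u,s)\in I\times\mathbb R: V_0(u)+s\ge m\},
$$
where $\rho(u,s)=\beta\sigma'(\beta(s-Q(u)))J_y(u)$. The function $\log\sigma'$ is concave and $1$-Lipschitz, so
$$
\nabla^2\log\rho\preceq(a+\beta b)\,|du|^2. \tag{A.2}
$$

Suppose that $m_0<m_*<m_1$ and that profit at $m_*$ is strictly below profit at both $m_0$ and $m_1$. Apply the localization lemma to the functions
$$
\rho\,\big(m_i\mathbf 1_{\operatorname{int}A_{m_i}}-m_*\mathbf 1_{A_{m_*}}\big),\qquad i=0,1 .
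$$
We obtain a segment, with a measure $\nu$ of density $f=\lambda^d\rho$, such that
$$
m_i\,\nu(A_{m_i})>m_*\,\nu(A_{m_*}),\qquad i=0,1. \tag{A.3}
$$
The sets $A_{m_0}\supset A_{m_1}$ meet the segment in nested intervals $[l_0,r_0]\supset[l_1,r_1]$, both of positive measure. Write $f=e^\psi$. By (A.2), the concavity of $\log\lambda$ and the bound $\operatorname{diam}I\le4R$,
$$
\psi(t)\le\psi(t')+\psi'(t')(t-t')+\log2\qquad\text{for }t,t'\in(l_0,r_0). \tag{A.4}
$$

Interpolate the endpoints linearly and set $\Phi(\theta)=\nu([l_\theta,r_\theta])$. For $0<\theta<1$,
$$
\Phi'=f(r)r'-f(l)l',\qquad \Phi''=f'(r)r'^2-f'(l)l'^2,
$$
where an endpoint that does not move contributes nothing. If $\psi'(r)>0$, integrating (A.4) gives $\Phi\le2f(r)/\psi'(r)$. So $\Phi f'(r)\le2f(r)^2$ in every case. Similarly, $-\Phi f'(l)\le2f(l)^2$.

Both terms of $\Phi'$ are nonpositive, whence $\Phi\Phi''\le2\Phi'^2$. That is, $1/\Phi$ is convex. Write $m_*=(1-\theta)m_0+\theta m_1$. Concavity of $V_0$ puts $[l_\theta,r_\theta]$ inside $A_{m_*}$. Therefore
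$$
\frac1{\nu(A_{m_*})}\le\frac{1-\theta}{\Phi(0)}+\frac{\theta}{\Phi(1)}\le\frac{m_*}{\min\{m_0\Phi(0),\,m_1\Phi(1)\}},
$$
which contradicts (A.3). ∎

*Proof of Theorem 1, part 1.* By (4.1), $\nabla^2v_z\preceq(\frac83+o(1))kR^2\,\mathrm{Id}$. So we may take $b=3kR^2$ and $a=O(1)$. If $\beta\le1/(40kR^4)$, then
$$
8R^2(a+\beta b)\le\tfrac35+O(R^2)<\log2
$$
for small $R$. Lemmas 2 and 1 give the result. ∎

### A.2. Existence under positive curvature

*Proof of Theorem 3.* For $\beta\le2d+32$, Lemmas 2 and 1 apply once $R$ is small, because $a$ and $b$ are bounded. Assume from now on that $\beta\ge2d+32$.

*Step 1: $e^{-V}$ is convex.* Let $z=\exp_y(re)$ with $|e|=1$ and $0\le r\le2R$. Write $u^\perp$ for the component of $u$ orthogonal to $e$. The smooth function
$$
v_z(u)-r^2+2r\langle u,e\rangle
$$
vanishes to second order at $r=0$, by the first variation formula. It also vanishes to second order at $u^\perp=0$, by the Gauss lemma. By Taylor's formula it equals $-r^2A(u^\perp,u^\perp)$, where the quadratic form $A$ on $e^\perp$ depends smoothly on $(y,u,r,e)$.

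At $u=0$ and $r=0$, (4.1) gives $A=\frac13\operatorname{Rm}_y(\cdot,e,e,\cdot)$. So $A$ is uniformly positive definite for small $R$. For $\xi=\xi_1e+\xi^\perp$, it follows that
$$
\nabla^2v_z(\xi,\xi)=-r^2\big(2A(\xi^\perp,\xi^\perp)+O(R|\xi||\xi^\perp|+R^2|\xi|^2)\big)\le r^2\big(C_2R^2\xi_1^2-c_2|\xi^\perp|^2\big)
$$
with constants $c_2,C_2>0$, and that
$$
\langle\nabla v_z,\xi\rangle=-2r\big(\xi_1+O(R^2|\xi|)\big).
$$
For small $R$, the Hessian term is nonpositive when $|\xi^\perp|\ge|\xi_1|$. Otherwise it is at most $r^2\xi_1^2\le\langle\nabla v_z,\xi\rangle^2$. Thus $\nabla^2v_z\preceq\nabla v_z\otimes\nabla v_z$. Since $\beta\ge1$, (A.1) gives $\nabla^2V\preceq\nabla V\otimes\nabla V$, as claimed.

*Step 2: a change of price variable.* Put $P=e^{-2m}$, $n=\beta/2$ and $h(S)=nS^{n-1}/(1+S^n)^2$ for $S>0$. Then
$$
\Lambda=\int_I\int_0^\infty\mathbf 1\{e^{-V(u)}\le\sqrt{SP}\}\,J_y(u)h(S)\,dS\,du .
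$$
By Step 1, the constraint defines a convex set in $(u,S,P)$. Also, $J_y=1-\frac16\operatorname{Ric}_y(u,u)+O(|u|^3)$ is concave on $I$ for small $R$.

For $p\ge1$, the function $\varphi^p/\chi^{p-1}$ is convex whenever $\varphi\ge0$ is convex and $\chi>0$ is concave. Taking $\varphi=(1+S^n)^{1/n}$, $\chi=S$ and $p=2n/(n+1)$ shows that $h^{-1/(n+1)}$ is convex. Taking next $\varphi=h^{-1/(n+1)}$, $\chi=J_y$ and $p=(n+1)/n$ shows that $(J_yh)^{-1/n}$ is convex.

We now use the theorem of Borell (1975) and Brascamp and Lieb (1976). Suppose that $F$ is positive on a convex set and zero elsewhere, and that $F^{-1/n}$ is convex on that set. Then the integral of $F$ over $\ell<n$ of its variables, raised to the power $-1/(n-\ell)$, is convex where the integral is positive. Here $\ell=d+1$ and $n-\ell\ge2$, so $\Lambda^{-1/2}$ is convex in $P$.

*Step 3: conclusion.* The function $\sqrt m=(-\frac12\log P)^{1/2}$ is concave in $P$ on the range $0\le m\le1/4$. Within that range, each set
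$$
\{m\Lambda\ge\Pi\}=\{\sqrt m\ge\sqrt\Pi\,\Lambda^{-1/2}\},\qquad \Pi>0,
$$
is therefore an interval. For small $R$ we have $\bar m=28R^2+4/\beta\le1/4$, and Lemma 1 applies. ∎

### A.3. Necessity of the concavity conditions

*Proof of Theorem 4, (a)⇒(c).* We show that a failure of (c) yields a polarizing fringe on some power of $\mathcal M$. By Corollary 1, this contradicts (a).

*Step 1: negative advantages may be allowed.* Suppose that a power $X$ carries sites $z_j$ and real numbers $q_j$ satisfying (3.1) at $y$. Put $a_j=\max(-q_j,0)$. In a sufficiently high power $X'$, choose an interior point $y'$ and points $z_j'$ at squared distance $a_j$ from it.

For small $r>0$, let $\mathcal Z$ be a finite $r/2$-net of the complement of the open ball $B(y',r)$. With base point $y'$, the function $W'=\min_{z\in\mathcal Z}v_z$ is negative outside this ball and is at least $r^2$ at $y'$. Choose $q'\in(0,r^2)$ such that $\{W'=q'\}$ is null. Then $\Omega=\{W'>q'\}$ has positive measure and lies in the ball.

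On $X\times X'$, with base point $(y,y')$, use the sites $(z_j,z_j')$ with advantages $q_j+a_j\ge0$. Add the sites $(y,z)$, $z\in\mathcal Z$, with advantage $q'$. On the ball, $|v_{z_j'}-a_j|\le\omega$ for some $\omega=O(r)$. Up to null sets, the new function $\widetilde W$ thus satisfies
$$
\{W>\omega\}\times\Omega\subset\{\widetilde W>0\},\qquad\{\widetilde W\ge0\}\subset\{W\ge-\omega\}\times\Omega .
$$
Hence (3.1) holds with the vector $(e,0)$ when $r$ is small.

*Step 2: consumers may be restricted to a polytope.* Let $\mathcal P=\bigcap_l\{\langle u,w_l\rangle<b_l\}$ be an open convex polytope in the tangent space. Add the sites $\exp_y(\eta w_l)$ with advantages $-2\eta b_l$. As $\eta\to0$,
$$
\frac{v_{\exp_y(\eta w_l)}(u)+2\eta b_l}{2\eta}\longrightarrow b_l-\langle u,w_l\rangle\qquad(u\in I_y).
$$
By dominated convergence, it suffices to verify (3.1) with $\mu$ restricted to $\mathcal P$.

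*Step 3: a symmetric thin box.* Given distinct $u_{-1},u_1\in I_y$, write $u_t=u_0+t\xi$ for the segment joining them. In $\mathcal M^{2n}$, at the point $(y,\dots,y)$, put
$$
U_t=(u_t,u_{-t},\dots,u_t,u_{-t})=U_0+t\,\Xi .
$$
Then $\Xi\perp U_0$. Swapping the two factors in every pair is an isometry that sends $U_t$ to $U_{-t}$. Choose an open cube $\mathcal Q\subset\Xi^\perp$, centered at $0$ and invariant under this swap, and set
$$
\mathcal P=\{U_t+r\zeta:\ |t|<1,\ \zeta\in\mathcal Q\},\qquad e=\Xi/|\Xi|^2 .
$$
On $\mathcal P$ we have $T_e=t$. Suppose that $W$ is swap-invariant and has a null zero set. Then (3.1) holds on $\mathcal P$ as soon as the niche has positive measure in $\mathcal P$ and less than a fraction $\delta/50$ of that measure lies in $\{|t|\le\delta\}$.

*Step 4: the three conditions.* Suppose that $\overline{I_y}$ is not convex. We can then choose $u_{\pm1}\in I_y$ with $u_0\notin\overline{I_y}$. Take $n=1$ and the empty fringe. For small $r$ and $\delta$, the box contains consumers near $U_{\pm1}$ and none with $|t|\le\delta$, so (3.1) holds. Hence $\overline{I_y}$ is convex, and so is its interior $I_y$.

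Suppose that some $v_z$ is not concave. By continuity we can choose $u_{\pm1}$ with
$$
2v_z(u_0)<v_z(u_{-1})+v_z(u_1).
$$
Take $n=1$ and the single site $(z,z)$. Give it an advantage strictly between these two numbers, chosen so that $\{W=0\}$ is null. Then $W(U_0)<0<W(U_{\pm1})$, and (3.1) again holds for small $r$ and $\delta$.

Finally, suppose that $\log J_y$ is not concave. Choose $u_{\pm1}$ so that $g(t)=J_y(u_t)J_y(u_{-t})$ satisfies $g(0)<g(1)$. Fix $\delta$ with $\max_{|t|\le\delta}g<g(1)$, and use the empty fringe. As $r\to0$, the fraction of consumers in $\mathcal P$ with $|t|\le\delta$ tends to
$$
\int_{-\delta}^{\delta}g^n\,dt\Big/\int_{-1}^1g^n\,dt .
$$
This is less than $\delta/50$ for large $n$, so (3.1) holds for small $r$. ∎
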